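\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Spectrum of Gradient Descent on the Edge of Stability:\\ Toda Lattice, Hermite Zeros and the Semicircle Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central flow models gradient descent at the edge of stability by pinning the top Hessian eigenvalues at $2/\eta$. When several eigenvalues reach this threshold, the true eigenvalues do not settle there. We determine what they do instead, for isotropic valleys in the regime $f=g+\varepsilon h$ of Berthier (2026). We show that the matrix self-stabilization system is a Toda lattice under gravity, and prove two theorems on noise-free gradient descent. With $m$ eigenvalues at the edge, under an explicit damping condition, the eigenvalues converge to $2/\eta$ plus the zeros of the $m$-th Hermite polynomial, scaled by a multiple of $\varepsilon^{1/2}$, while their eigenvectors rotate forever. With a whole bulk of eigenvalues at the edge, for instance in a random valley of large codimension, the sharpness locks at an explicit value strictly above $2/\eta$, and the oscillations spread over the spectrum according to the semicircle law. In this second setting, the distance to the central flow is of exact order $\varepsilon^{1/4}$, whereas the formal expansion in fixed dimension gives $\varepsilon^{1/2}$.
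\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Context.} When a neural network is trained by gradient descent with learning rate $\eta$, the top eigenvalues of the Hessian rise to the stability threshold $2/\eta$ and then remain close to it \cite{cohen21}. They are held there by self-stabilization: the oscillations of the iterates reduce the curvature \cite{damian}. The central flow \cite{cohen25} averages this mechanism out. It replaces it by the constraint that no eigenvalue exceeds $2/\eta$, and the Lagrange multiplier $\Sigma$ of this constraint represents the covariance of the oscillations.

Berthier \cite{berthier} derived this picture formally for losses $f=g+\varepsilon h$, where $g$ has a valley of minimizers and $\varepsilon\to0$. The central flow is the first term of his expansion. The second term, of order $\varepsilon^{1/2}$, describes the oscillations and the deviations of the eigenvalues from $2/\eta$. It solves a matrix differential equation, the \emph{self-stabilization system}.

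\paragraph{Problem.} With one eigenvalue at the edge, this system is planar and conserves an energy. If higher-order terms dissipate the energy, the eigenvalue settles at $2/\eta$. With several eigenvalues, which is the usual situation in deep learning, the system generically has no fixed point \cite{berthier}. It was not known whether its solutions are bounded, or what replaces the fixed point. Experiments show persistent fluctuations \cite{cohen25,berthier} and a sharpness that remains above $2/\eta$ \cite{marion}. What state does gradient descent reach, and where are the eigenvalues in this state?

\paragraph{Contributions.} We answer this question for \emph{isotropic} valleys, in which neither sharpening nor self-stabilization favors a direction. Our starting point is that, in the Lanczos basis generated by the oscillation, the self-stabilization system is exactly a column of Toda particles resting on a floor under gravity (Proposition~\ref{prop:toda}). This structure leads to two theorems on the iterates of gradient descent, with no added noise.

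Theorem~\ref{thm:hermite} treats any fixed number $m$ of eigenvalues, for a family of rotation-invariant losses that includes a least-squares problem. Under an explicit damping condition, gradient descent converges to a rigid rotation. The top eigenvalues freeze at the zeros of the $m$-th Hermite polynomial, rescaled and centered at $2/\eta$. The theorem holds over an infinite horizon, and the initial distance to the edge need not vanish with $\varepsilon$.

Theorem~\ref{thm:semicircle} treats the limit $m\to\infty$, in which a continuous spectrum reaches the edge. It needs only asymptotic isotropy, which holds for a Gaussian model of valleys. The sharpness locks at a value strictly above $2/\eta$, and the spectral measure of the oscillation converges to the semicircle law centered at $2/\eta$. Gradient descent is thus stable while an unbounded number of eigenvalues stay above the threshold.

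For large $m$, the two theorems give the same correction to the edge of stability:
\begin{equation}\label{eq:law}
\text{sharpness}\;\approx\;\frac2\eta+\sqrt{\kappa\,\varepsilon\Tr\Sigma}\,.
\end{equation}
Here $\kappa$ is the strength of self-stabilization and $\varepsilon\Tr\Sigma$ is the squared amplitude of the oscillations. For the self-stabilization system, we also show that \eqref{eq:law} remains a lower bound when sharpening is anisotropic (Proposition~\ref{prop:lower}).

\paragraph{Further consequences.} In the isotropic case, we characterize the bounded solutions of the self-stabilization system, prove that their time averages exist, and exhibit non-periodic ones. These points were left open in \cite{berthier}. We also show that the expansion of \cite{berthier} is not uniform in the dimension. In large codimension, gradient descent still converges to the central flow, but at the exact rate $\varepsilon^{1/4}$ (Corollary~\ref{cor:distance}).

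\paragraph{Outline.} Sec.~\ref{sec:setting} gives the setting and Sec.~\ref{sec:toda} the Toda structure. The two theorems are stated in Secs.~\ref{sec:fixed} and~\ref{sec:large}, and proved in the appendix. Sec.~\ref{sec:related} discusses related work.

\section{Setting}\label{sec:setting}

We study $z(k+1)=z(k)-\eta\nabla f(z(k))$, where $f=g+\varepsilon h$ and $z=(x,y)\in X\oplus Y$. In the region of interest, the minimizers of $g$ form the valley $\{x=0\}$, of codimension $m=\dim X$. We write $S(y)=\nabla_x^2g(0,y)$, and $\Psi=D_yS:Y\to\Sym X$ for its differential.

The central flow $y_0$ evolves in the slow time $t_3=\varepsilon k$. It is the gradient flow of $\eta h(0,\cdot)$ constrained to $\{\eta S(y)\preceq2I\}$:
\[
\partial_{t_3}y_0=-\eta\Big[\nabla_yh+\tfrac12\Psi^*[\Sigma]\Big],\qquad \Sigma\succeq0,\qquad\langle\Sigma,2I-\eta S(y_0)\rangle=0 .
\]
Suppose that the $m$ eigenvalues of $S(y_0)$ equal $2/\eta$. The formal expansion of \cite[Result~6.1]{berthier} reads $x\approx\varepsilon^{1/2}(-1)^ka_1$ and $S(y)\approx\frac2\eta I+\varepsilon^{1/2}U_1$, where, in the intermediate time $t_2=\varepsilon^{1/2}k$,
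\begin{equation}\label{eq:ss}
\partial_{t_2}a_1=\eta U_1a_1,\qquad
\partial_{t_2}U_1=-\eta\Big[\Psi[\nabla_yh]+\tfrac12\Psi\Psi^*[a_1a_1^\top]\Big].
\end{equation}
Our proofs do not assume this expansion.

We call the valley \emph{isotropic} at a point if, for some $\alpha,\kappa>0$ and $\beta\ge0$,
\begin{equation}\label{eq:iso}
\Psi[\nabla_yh]=-\alpha I,\qquad \Psi\Psi^*[M]=\kappa\big(M+\beta\Tr(M)I\big)\quad\text{for all }M\in\Sym X .
\end{equation}
The parameter $\alpha$ is the rate of progressive sharpening. An oscillation reduces the curvature in its own direction with strength $\kappa$, and in all directions with strength $\kappa\beta$. The multiplier that keeps all eigenvalues at the threshold is
\begin{equation}\label{eq:Sigma}
\Sigma=\frac{2\alpha}{\kappa(1+\beta m)}\,I .
\end{equation}

\paragraph{Notations.} We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm, which is the Euclidean structure of $\Sym X$. The spectral measure of a pair $(a,U)$ is the measure $\nu$ with $\int\varphi\,\diff\nu=\langle a,\varphi(U)a\rangle$. Its Krylov determinant is
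\[
D(a,U)=\det[a,Ua,\dots,U^{m-1}a].
\]
An orthogonal matrix $O$ acts on pairs by $(a,U)\mapsto(Oa,OUO^\top)$. Finally, $\xi_1>\dots>\xi_m$ are the zeros of the Hermite polynomial $H_m$, for the weight $e^{-u^2}$. They are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{n/2}$, $1\le n<m$. Moreover $\xi_1\sim\sqrt{2m}$ \cite{szego}.

\section{Self-stabilization as a Toda lattice}\label{sec:toda}

Assume \eqref{eq:iso}. Let $s_0=\sqrt{\alpha/(1+\beta m)}$, and set $U_1=s_0U$, $a_1=s_0\sqrt{2/\kappa}\,a$ and $t=\eta s_0t_2$. The system \eqref{eq:ss} becomes
\begin{equation}\label{eq:ode}
\dot a=Ua,\qquad\dot U=I-aa^\top+\beta(m-\|a\|^2)I .
\end{equation}
When $D(a,U)\neq0$, orthonormalizing $a,Ua,\dots,U^{m-1}a$ gives a unique orthogonal matrix $O$ such that
\[
a=\sqrt{p_0}\,Oe_1,\qquad U=OJO^\top .
\]
Here $J$ is symmetric tridiagonal, with diagonal $b_1,\dots,b_m$ and off-diagonal entries $\sqrt{p_n/2}$, $1\le n<m$. The triple $(O,p,b)\in\mathrm O(m)\times(0,\infty)^m\times\R^m$ is a smooth system of coordinates on $\{D\ne0\}$. We set $b_0=p_m=0$, and let $\Omega$ be the antisymmetric matrix that agrees with $J$ below the diagonal.

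\begin{proposition}\label{prop:toda}
\begin{enumerate}[label=(\roman*)]
\item On $\{D\neq0\}$, the system \eqref{eq:ode} is equivalent to $\dot O=O\Omega$ and
\begin{equation}\label{eq:toda}
\dot p_n=2p_n(b_{n+1}-b_n),\qquad\dot b_n=p_n-p_{n-1}+1+\beta(m-p_0).
\end{equation}
It conserves the energy
\[
E=\frac12\|U\|_F^2-\frac{\beta(\Tr U)^2}{2(1+\beta m)}+\frac12\|a\|^2-\log|D(a,U)| .
\]
\item A solution is bounded for $t\ge0$ if and only if $D\ne0$ initially. In that case the time average of $aa^\top$ exists and equals $I$.
\item The energy is minimal exactly when $b=0$ and $p_n=m-n$. On these solutions, $U$ has the constant eigenvalues $\xi_1,\dots,\xi_m$, and $(a,U)$ rotates with a constant generator whose eigenvalues are $i\xi_1,\dots,i\xi_m$.
\end{enumerate}
\end{proposition}

To read \eqref{eq:toda} mechanically, write $b_n=\dot q_n$ and $p_n=e^{2(q_{n+1}-q_n)}$, with $q_0=0$. For $\beta=0$, these are the equations of $m$ Toda particles stacked on a floor under unit gravity. The variable $p_n$ is the force between two neighbors, and $p_0=\|a\|^2$ is the force on the floor. At rest, each spring carries the weight of the particles above it. For $m=1$, the motion is a bounce and $E$ is the energy of \cite{damian}.

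The state at rest replaces the missing fixed point. It is not periodic in general: for $m=4$, the ratio $\xi_1/\xi_2=\sqrt2+\sqrt3$ is irrational.

\begin{proof}
The commutator $[\Omega,J]$ is symmetric tridiagonal. Its $(n+1,n)$ entry is $\sqrt{p_n/2}\,(b_n-b_{n+1})$. Its $n$-th diagonal entry is $p_{n-1}-p_n$ for $n\ge2$, and $-p_1$ for $n=1$. Thus \eqref{eq:toda} gives
\[
\dot J+[\Omega,J]=(1+\beta(m-p_0))I-p_0e_1e_1^\top,
\]
which is the equation for $U$. The equation for $a$ follows from $b_1e_1+\Omega e_1=Je_1$. Uniqueness gives the equivalence.

The Krylov matrix of $(e_1,J)$ is triangular, so $|D|$ is a constant times $\prod_np_n^{(m-n)/2}$. Up to an additive constant,
\begin{equation}\label{eq:Ecoord}
E=\frac12\sum_{n=1}^mb_n^2-\frac{\beta(\sum_nb_n)^2}{2(1+\beta m)}+\frac12\sum_{n=0}^{m-1}\big(p_n-(m-n)\log p_n\big).
\end{equation}
Summation by parts and $\sum_n\dot b_n=(1+\beta m)(m-p_0)$ give $\dot E=0$. The function \eqref{eq:Ecoord} has a positive definite Hessian and compact sublevel sets. Hence solutions starting in $\{D\ne0\}$ remain in a compact subset of it.

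For any bounded solution, $\dot U$ has zero time average. Taking the trace shows that $\|a\|^2$ averages to $m$, and then $aa^\top$ averages to $I$. If $D=0$ initially, some eigenvector $v$ of $U(0)$ is orthogonal to $a(0)$. The reflection across $v^\perp$ fixes the initial point, hence the whole solution. So $a\perp v$ at all times, and the solution cannot be bounded.

Finally, the minimizer of \eqref{eq:Ecoord} is an equilibrium of \eqref{eq:toda}. There $J$ is the Hermite matrix in reverse order, and conjugation by $\mathrm{diag}(i^n)$ maps $\Omega$ to $iJ$.
\end{proof}

The excess of sharpness does not depend on the isotropy of sharpening. Let $\lambda_+$ denote the positive part of the top eigenvalue.

\begin{proposition}\label{prop:lower}
Assume only that $\Psi\Psi^*[M]=\kappa M$ and $\Psi[\nabla_yh]=-\frac\kappa2\Sigma$, with $\Sigma\succeq0$ nonzero. Every bounded solution of \eqref{eq:ss} satisfies
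\[
\liminf_{T\to\infty}\Big(\frac1T\int_0^T\lambda_+(U_1)^2\,\diff t_2\Big)^{1/2}\ \ge\ \sqrt{\kappa\Tr\Sigma}\,\Big(1-3\Big(\frac{\|\Sigma\|}{\Tr\Sigma}\Big)^{1/3}\Big).
\]
\end{proposition}

\begin{proof}
With $U_1=\sqrt{\kappa/2}\,U$ and a change of time, the system is $\dot a=Ua$, $\dot U=\Sigma-aa^\top$. So $\|a\|^2$ averages to $s=\Tr\Sigma$. Set $\delta=(\|\Sigma\|/s)^{1/3}$, $\theta=\delta\sqrt s$ and $T_0=\theta/\|\Sigma\|$, so that $\|\Sigma\|/\theta^2=\delta$.

Fix $t_0$ and let $z=\lambda_+(U(t_0))+2\theta$. Since $\dot U\preceq\Sigma$, we have $U\preceq(z-\theta)I$ on $[t_0,t_0+T_0]$. On this interval, $G=\langle a,(z-U)^{-1}a\rangle$ lies in $[0,\|a\|^2/\theta]$ and obeys the Riccati inequality
\[
\dot G\le2zG-G^2-2\|a\|^2+\delta\|a\|^2\le z^2-(2-\delta)\|a\|^2 .
\]
Integration gives $\frac{2-\delta}{T_0}\int_{t_0}^{t_0+T_0}\|a\|^2\le z^2+\delta\|a(t_0)\|^2$. Averaging over $t_0$, the lower time average of $z^2$ is at least $2(1-\delta)s$. By Minkowski's inequality, the lower root mean square of $\lambda_+(U)$ is at least $\sqrt{2s}(1-\delta)-2\theta\ge\sqrt{2s}(1-3\delta)$.
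\end{proof}

\section{Valleys of fixed codimension}\label{sec:fixed}

We now return to gradient descent. Let $X=\R^m$ and $Y=\Sym X$. For real polynomials $\phi,\chi$ and $q\in\R$, consider
\begin{equation}\label{eq:model}
g(x,y)=\frac12\langle x,\phi(y)x\rangle+\frac q4\|x\|^4,\qquad h(x,y)=\Tr\chi(y).
\end{equation}
Let $y_*\in\R$ satisfy $\phi(y_*)=2/\eta$ and $\phi'(y_*)\chi'(y_*)<0$. At $y_*I$, the valley is isotropic with
\[
\kappa=\phi'(y_*)^2,\qquad\alpha=-\phi'(y_*)\chi'(y_*),\qquad\beta=0,
\]
and the central flow is stationary. We define the damping coefficient
\[
\gamma=\frac{\chi''(y_*)}{\eta\alpha}+\frac{\phi''(y_*)-4q}{\eta\kappa}-2 .
\]

\begin{theorem}\label{thm:hermite}
Let $m\ge1$ and assume $\gamma>0$. There exist $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Assume that
\[
\|x(0)\|+\|y(0)-y_*I\|_F\le c,\qquad|D(x(0),y(0))|\ge e^{-c/\varepsilon}.
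\]
\begin{enumerate}[label=(\roman*)]
\item The top $m$ eigenvalues of the Hessian converge. Their limits do not depend on the initial point, and
\[
\lim_{k\to\infty}\lambda_j\big(\nabla^2f(z(k))\big)=\frac2\eta+\sqrt{\alpha\varepsilon}\;\xi_j+O(\varepsilon),\qquad j=1,\dots,m .
\]
\item The loss converges, and $\lim_k\|x(k)\|^2=\varepsilon\Tr\Sigma+O(\varepsilon^{3/2})$, with $\Sigma$ as in \eqref{eq:Sigma}.
\item There are a point $(x^\infty,y^\infty)$ with $D(x^\infty,y^\infty)\neq0$ and an orthogonal matrix $Q$ such that
\[
x(k)-Q^kx^\infty\to0,\qquad y(k)-Q^ky^\infty Q^{-k}\to0 .
\]
The eigenvalues of $Q$ are $-\exp\big(i\eta\sqrt{\alpha\varepsilon}\,\xi_j\big)+O(\varepsilon)$.
\end{enumerate}
All convergences are geometric, with ratio at most $1-c\varepsilon$.
\end{theorem}

The proof is given in Appendix~\ref{app:hermite}. It shows that, on average, the higher-order terms remove energy in proportion to $\gamma\sum_nb_n^2$, as friction on the Toda particles would. Notably, $\gamma$ does not depend on $m$. For $\phi(y)=y$, $\chi(y)=-y$ and $q=0$, we find $\gamma=-2$. This agrees with the formal computation of \cite[Result~4.4]{berthier} for one eigenvalue and no cubic term.

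Every fixed initial point outside the hypersurface $\{D=0\}$ satisfies the condition on $D$ once $\varepsilon$ is small. The initial point may lie strictly inside the stable region. The theorem makes no claim that the transient follows the central flow.

For $m\ge2$, item (iii) shows that the iterates converge neither to a point nor to an orbit of period two. The fluctuations persist, as predicted in \cite{berthier}, but only in the eigenvectors. Since $\Tr\Sigma=2m\alpha/\kappa$ and $\xi_1\sim\sqrt{2m}$, item (i) gives \eqref{eq:law}.

\paragraph{Minimal example.} Consider a linear layer with a symmetric weight matrix $y$ and a trainable input shift $x$. We train it to multiply inputs $u\sim\mathcal N(0,\varepsilon I)$ by $\vartheta>0$:
\[
f(x,y)=\frac12\,\mathbb E\|y(u+x)-\vartheta u\|^2=\frac12\|yx\|^2+\frac\varepsilon2\|y-\vartheta I\|_F^2 .
\]
Here $y_*=\sqrt{2/\eta}$, $\alpha=2y_*(\vartheta-y_*)$ and $4\gamma=(\vartheta/y_*-1)^{-1}-7$. The theorem applies in every dimension whenever $2<\eta\vartheta^2<128/49$.

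\section{Valleys of large codimension}\label{sec:large}

We now consider a sequence of problems indexed by $m\to\infty$, of the form
\[
g(x,y)=\frac12\langle x,S(y)x\rangle,\qquad S(y)=S(0)+\Psi[y],\qquad h(x,y)=\langle\nabla h,y\rangle .
\]
Gradient descent starts from $y(0)=0$ and $x(0)=\sqrt\varepsilon\,v_m$, where $v_m$ is a unit vector. We assume asymptotic isotropy, and that the edge of a continuous spectrum has just reached the threshold.
\begin{enumerate}[label=(A\arabic*)]
\item For some $\alpha,\kappa>0$ and $\beta\in(0,1)$,
\[
\|\Psi[\nabla h]+\alpha I\|\to0,\qquad\sup_{\|v\|=1}\big\|\Psi\Psi^*[vv^\top]-\kappa(vv^\top+\beta I)\big\|\to0 .
\]
\item The spectrum of $S(0)$ lies in $[\lambda_-,2/\eta]$ for a fixed $\lambda_->0$. The spectral measure of $(v_m,S(0))$ converges weakly. Near $2/\eta$, the limit has a density bounded above and below by positive multiples of $(2/\eta-\lambda)^p$, for some $p>0$.
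\end{enumerate}

\paragraph{Random valleys.} These assumptions do not require the loss to have any symmetry. Take $Y=\R^{1+d}$ with $d/m\to\infty$, and
\[
\Psi[y]=\sqrt{\kappa\beta}\;y[0]\,I+\sqrt{\kappa/d}\,\sum_{i=1}^dy[i]A_i ,
\]
where the $A_i$ are independent standard Gaussian elements of $\Sym X$. One parameter shifts the whole spectrum, and the others act through a random cubic tensor. Let $\nabla h$ be any deterministic vector of bounded norm with first component $-\alpha/\sqrt{\kappa\beta}$. Then (A1) holds almost surely (Appendix~\ref{app:random}). Assumption (A2) holds almost surely, with $p=1/2$, if $v_m$ is uniform and $S(0)$ is an independent full-rank Wishart matrix, of limiting aspect ratio in $(0,1)$, scaled to have top eigenvalue $2/\eta$.

\begin{theorem}\label{thm:semicircle}
Assume (A1) and (A2). Fix $T>0$, and let $K=\lfloor T/\varepsilon\rfloor$ and $\omega=\sqrt{2\alpha\varepsilon/\beta}$.
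\begin{enumerate}[label=(\roman*)]
\item There are $C,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$, all $\delta\in(0,1)$ and all $m\ge m_0(\varepsilon,\delta)$,
\[
\Big|\lmax\big(S(y(k))\big)-\frac2\eta-\omega\Big|\le\delta\omega
\]
for all $k<K$, with at most $C\delta^{-2}\varepsilon^{-1/2}\log(1/\varepsilon)$ exceptions.
\item For every bounded continuous function $\varphi$,
\[
\lim_{\varepsilon\to0}\lim_{m\to\infty}\frac1K\sum_{k<K}\bigg|\frac\kappa{\omega^2}\Big\langle x(k),\varphi\Big(\frac{S(y(k))-2/\eta}\omega\Big)x(k)\Big\rangle-\frac2\pi\int_{-1}^1\varphi(u)\sqrt{1-u^2}\,\diff u\bigg|=0 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:semicircle}. By \eqref{eq:Sigma}, the limiting value of $\Tr\Sigma$ is $2\alpha/(\kappa\beta)$, so item (i) is again \eqref{eq:law}.

In item (ii), the absolute value is inside the time average, so the statement concerns individual iterates. At most iterations, $\|x(k)\|^2\approx\varepsilon\Tr\Sigma$, and half of this squared norm lies in unstable eigendirections. Only the initial density near the edge enters the assumptions, and the limit does not depend on it. The semicircle law is produced by the dynamics.

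The relaxation mechanism differs from that of Theorem~\ref{thm:hermite}. Indeed, with one eigenvalue the present loss has $\gamma=-2$, and its fluctuations gain energy. Here, the lattice is infinite and waves carry the fluctuations away from the floor. The proof does not track these waves. It combines a Riccati inequality, which bounds the average sharpness from below as in Proposition~\ref{prop:lower}, with an entropy inequality, which bounds it from above by the same value.

We finish with the consequence for the central flow $y_0$ started from $0$.

\begin{corollary}\label{cor:distance}
Under the assumptions of Theorem~\ref{thm:semicircle}, there are $c,C>0$ such that, for $\varepsilon$ small enough and then $m$ large enough,
\[
c\,\varepsilon^{1/4}\le\|y(K)-y_0(\varepsilon K)\|\le\max_{k\le K}\|y(k)-y_0(\varepsilon k)\|\le C\varepsilon^{1/4}.
\]
\end{corollary}

The proof is given in Appendix~\ref{app:distance}. Informally, the oscillation explores about $\varepsilon^{-1/2}$ directions per unit of slow time, and leaves an error of order $\varepsilon^{1/2}$ in each of them.

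\section{Related work}\label{sec:related}

\paragraph{Analyses of the edge of stability.} The regime, the system \eqref{eq:ss} and the idea of computing a slow drift of the energy are due to Berthier \cite{berthier}. The scalar system and its energy are due to Damian et al.~\cite{damian}. Triggiano \cite{triggiano} proves an averaging principle for gradient descent over macroscopic times, for a class of losses with a single fixed unstable direction. MacDonald and Vidal \cite{macdonald} analyze large steps near a manifold of minimizers, without a force $\nabla h$ that sustains the edge of stability. To our knowledge, no earlier work identifies the limiting spectrum when several eigenvalues are held at the edge.

\paragraph{Continuous-time models.} The edge flow \cite{marion} and the rod flow \cite{regis} retain the dynamics of self-stabilization, which the central flow averages out. Marion \cite[Sec.~4.2]{marion} reports that the sharpness of a neural network settles above $2/\eta$ once several eigenvalues reach the edge. Our results prove such an excess in the models above. We have not tested \eqref{eq:law} on neural networks.

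\paragraph{Toda lattice and spectral theory.} The tridiagonal form of the Toda lattice and its link with eigenvalue algorithms are classical \cite{flaschka,moser,symes}. Toda lattices driven at an end are studied in \cite{vdo,dkv,dlstt}. In our setting, the force acts on all particles and, when $\beta>0$, depends on the pressure on the floor. The invariance of $D$ under rank-one feedback comes from linear control theory. The minimization of $E$ is a version of Stieltjes' electrostatic description of Hermite zeros \cite{szego}. The Riccati equation for a Stieltjes transform appears in the theory of reflectionless potentials \cite{marchenko}. Our entropy is a weighted Szeg\H{o} integral, used in the spirit of the step-by-step sum rules of Killip and Simon \cite{killip}.

\section{Conclusion}

In the isotropic valleys studied here, the edge of stability with several eigenvalues has an exact structure. It is a band centered at $2/\eta$, whose width can be computed from the multiplier of the central flow. The band consists of Hermite zeros in fixed codimension, and carries a semicircle law in large codimension.

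Several questions remain open. For anisotropic valleys, we only have Proposition~\ref{prop:lower}, and we do not know whether typical solutions of \eqref{eq:ss} are bounded. The proof of Theorem~\ref{thm:semicircle} uses $\beta<1$ in an essential way. It also takes $m\to\infty$ before $\varepsilon\to0$, so it does not describe times long enough for gradient descent to reshape the bulk of the spectrum.

\appendix
\begin{center}\textsc{\Large Appendix}\end{center}

Throughout, $\Delta$ denotes the increment over one iteration. The constants $c,C>0$ may change from line to line and do not depend on $\varepsilon$, which is taken small enough.

\section{Proof of Theorem~\ref{thm:hermite}}\label{app:hermite}

\paragraph{Normalization.} Set $U=\eta\phi'(y_*)(y-y_*I)$ and $a=(-1)^k\eta\sqrt{\kappa/2}\,x$, and
\[
\sigma=\eta^2\alpha\varepsilon,\qquad\tau=\|a\|^2+\sigma,\qquad\rho^2=\|U\|_F^2+\tau,\qquad\ell=m(m-1)/2 .
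\]
One step of gradient descent is a polynomial function of $(a,U,\sigma)$ that commutes with the orthogonal action. For $\rho\le1$,
\begin{equation}\label{eq:map}
\begin{aligned}
\Delta a&=Ua+(c_1U^2+c_2\|a\|^2)a+O(\|a\|\rho^3),\\
\Delta U&=\sigma I-aa^\top-c_1(Uaa^\top+aa^\top U)-c_3\sigma U+O(\tau\rho^2),
\end{aligned}
\end{equation}
where $c_1=\phi''(y_*)/(2\eta\kappa)$, $c_2=2q/(\eta\kappa)$ and $c_3=\chi''(y_*)/(\eta\alpha)$. Thus $\gamma=2c_1-2c_2+c_3-2$.

The energy is singular on $\{D=0\}$, and the iterates may come exponentially close to this set. The next lemma shows that its increments are nevertheless regular.

\begin{lemma}\label{lem:det}
If $\rho$ is small enough and $D\neq0$, then $D\ne0$ at the next iterate, and
\[
\Delta\log|D|=\Tr U+(c_1-\tfrac12)\|U\|_F^2+\big[(m-1)(1-c_1)+mc_2\big]\|a\|^2-c_3\ell\sigma+O(\rho^3).
\]
The remainder is uniform, however small $|D|$ is.
\end{lemma}

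\begin{proof}
By equivariance we may take $U=\mathrm{diag}(\lambda)$, so that $D=\prod_ia[i]\prod_{i<j}(\lambda_j-\lambda_i)$. The value $D^+$ of $D$ at the next iterate is a polynomial in $(a,\lambda,\sigma)$. If $a[i]=0$ or $\lambda_i=\lambda_j$, some reflection fixes $(a,U)$, and hence fixes the next iterate. Reflections change the sign of $D$, so $D^+=0$. Thus $D^+$ is divisible by each linear factor of $D$, and $D^+=\Lambda D$ for a polynomial $\Lambda(a,\lambda,\sigma)$.

It therefore suffices to fix $(a,U,\sigma)$ with $D\neq0$, substitute $(sa,sU,s^2\sigma)$, and expand $\log\Lambda$ to second order in $s$. We use the following identities, valid for any square matrix $U$, vector $v$, scalar $u$, polynomial $P$ and invertible matrix $B$:
\begin{gather*}
D(a,U+av^\top+uI)=D(a,U),\qquad D(P(U)a,U)=\det P(U)\,D(a,U),\\
D(a,uU)=u^\ell D(a,U),\qquad D(Ba,BUB^{-1})=\det B\;D(a,U).
\end{gather*}
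First keep only the leading terms of \eqref{eq:map}, namely $a^+=(I+U)a$ and $U^+=U+\sigma I-aa^\top$. Then $a^+=((1+\|a\|^2-\sigma)I+U^+)a$, so
\[
\log\frac{D(a^+,U^+)}{D(a,U)}=\log\det\big((1+\|a\|^2)I+U-aa^\top\big)=\Tr U-\tfrac12\|U\|_F^2+(m-1)\|a\|^2+O(\rho^3).
\]
The other displayed terms of \eqref{eq:map} have relative size $s^2$, so they contribute through the first derivative of $\log|D|$. Those in $\Delta a$ give $c_1\|U\|_F^2+mc_2\|a\|^2$. The term $-c_3\sigma U$ gives $-c_3\ell\sigma$.

Finally, modulo a term $av^\top$, the matrix $U+u(Uaa^\top+aa^\top U)$ equals $B^{-1}UB+O(u^2)$ with $B=I+uaa^\top$. Since $D(a,B^{-1}UB)=(1+u\|a\|^2)^{m-1}D(a,U)$, the remaining term gives $-c_1(m-1)\|a\|^2$. In particular $\Lambda(0)=1$, so $\log\Lambda$ is analytic near $0$ and the remainder is uniform.
\end{proof}

\paragraph{Energy variations.} Let $E=\frac12\|U\|_F^2+\frac12\|a\|^2-\sigma\log|D|$. By \eqref{eq:map} and Lemma~\ref{lem:det},
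\begin{align*}
\Delta E={}&(\tfrac12-c_1)\big(\|Ua\|^2+\sigma\|U\|_F^2\big)+(\tfrac12+c_2)\|a\|^4-c_3\sigma\big(\|U\|_F^2-\ell\sigma\big)\\
&-\big[m-(m-1)c_1+mc_2\big]\sigma\|a\|^2+\tfrac m2\sigma^2+O(\tau\rho^3).
\end{align*}
Up to errors $O(\tau\rho^3)$, we also have
\begin{gather*}
\Delta(\sigma\Tr U)=m\sigma^2-\sigma\|a\|^2,\qquad\Delta(\tfrac13\Tr U^3)=\sigma\|U\|_F^2-\|Ua\|^2,\\
\Delta\langle a,Ua\rangle=2\|Ua\|^2+\sigma\|a\|^2-\|a\|^4 .
\end{gather*}
Adding a linear combination $P$ of these three functions to $E$, we may thus replace $\sigma\|a\|^2$ by $m\sigma^2$, $\|Ua\|^2$ by $\sigma\|U\|_F^2$, and $\|a\|^4$ by $2\sigma\|U\|_F^2+m\sigma^2$. Collecting terms gives
\begin{equation}\label{eq:drift}
\Delta(E+P)=-\gamma\sigma\big(\|U\|_F^2-\ell\sigma\big)+O(\tau\rho^3).
\end{equation}

Let $\delta=\sqrt\sigma$, and use hats for the rescaled variables $\hat z=(a,U)/\delta$ and $\hat\rho=\rho/\delta$. On bounded sets of $\hat z$, the iteration is the Euler scheme with step $\delta$ for \eqref{eq:ode} with $\beta=0$, up to a smooth error $O(\delta^2)$. Let $(O,\zeta)$ be the coordinates of $\hat z$ from Sec.~\ref{sec:toda}, with $\zeta=(p,b)$. Let $\zeta_*=(p^*,0)$, where $p_n^*=m-n$. With $B_n=\sum_{j>n}b_j$, we have
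\begin{equation}\label{eq:B}
\|\hat U\|_F^2-\ell=\|b\|^2+\sum_{n\ge1}(p_n-p_n^*),\qquad\dot B_n=p_n^*-p_n\ \text{ along \eqref{eq:toda}} .
\end{equation}

\paragraph{Global step.} We show that, for any fixed open neighborhood $\mathcal N$ of $\{\zeta=\zeta_*\}$ and for $\varepsilon$ small, $\hat z$ enters $\mathcal N$.

By \eqref{eq:map}, $\Delta\rho^2=O(\sigma\rho+\tau\rho^2)$. Hence $\Delta(\rho^3\Tr U)\le-\frac12\rho^3\|a\|^2+C\sigma\rho^3$ for small $\rho$. Set
\[
\tilde E=E+P+\sigma\Tr U+C_1\rho^3\Tr U,
\]
with $C_1$ large enough to absorb the errors $O(\|a\|^2\rho^3)$. For some $\rho_0>0$ and all $\rho\le2\rho_0$, we obtain
\begin{equation}\label{eq:global}
\Delta\tilde E\le-\sigma^2\big[W(\hat z)-C\rho\hat\rho^2\big],\qquad W=\gamma(\|\hat U\|_F^2-\ell)+\|\hat a\|^2-m .
\end{equation}
After decreasing $\rho_0$, two more facts hold for $\rho\le2\rho_0$. First, $|D|\le1$, and so $\tilde E\ge\rho^2/4-\sigma$. Second, there is a constant $M$ such that $\Delta\tilde E\le-\sigma^2$ whenever $\hat\rho\ge M$.

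Now consider the limiting equation \eqref{eq:ode}. Its solutions are global because $\frac{\diff}{\diff t}\hat\rho^2=2\Tr\hat U$. We claim that $\int_0^tW\to+\infty$ along every solution outside $\{\zeta=\zeta_*\}$.
\begin{itemize}
\item If $D=0$, there is a fixed unit vector $v\perp\hat a$, as in Proposition~\ref{prop:toda}. Then $\langle v,\hat Uv\rangle$ grows linearly, so $W\to+\infty$.
\item If $D\ne0$, the solution is bounded, and \eqref{eq:B} gives $\int_0^tW=\gamma\int_0^t\|b\|^2+O(1)$. If $\int_0^\infty\|b\|^2$ were finite, $b$ would tend to $0$ by uniform continuity. The limit set would be invariant with $b\equiv0$, hence equal to $\{\zeta_*\}$. This contradicts the conservation of energy.
\end{itemize}
By compactness, there is $T_0$ such that each point of $\{\hat\rho\le M\}\setminus\mathcal N$ satisfies $\int_0^tW\ge2$ for some $t\le T_0$. We now use \eqref{eq:global} and the uniform convergence of the Euler scheme on $[0,T_0]$. From any such point, some block of at most $T_0/\delta$ iterations decreases $\tilde E$ by at least $\sigma^2/\delta$, and $\rho=O(\delta)$ during the block.

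We split the trajectory into these blocks and into single steps made from $\{\hat\rho>M\}$. The determinant $D(a,U)$ is a nonzero constant times $\pm D(x,y)$. So if the constant $c$ of the theorem is small, we have $\rho\le\rho_0$ and $\tilde E\le\rho_0^2/8$ initially. A piece that starts with $\rho\le\rho_0$ ends with $\rho\le2\rho_0$ and a smaller $\tilde E$. The lower bound on $\tilde E$ then gives $\rho\le\rho_0$ again. Each piece decreases $\tilde E$ by at least $\sigma^2$, and $\tilde E\ge-\sigma$. Hence $\hat z$ enters $\mathcal N$ after finitely many pieces.

\paragraph{Local step.} By equivariance, $\zeta$ follows a closed recursion $\zeta\mapsto\mathcal T_\delta(\zeta)=\zeta+\delta F(\zeta)+O(\delta^2)$, smooth in $(\zeta,\delta)$, where $F$ is the vector field \eqref{eq:toda}. The Jacobian $F'(\zeta_*)$ is invertible. The implicit function theorem gives a fixed point $\zeta_\delta=\zeta_*+O(\delta)$.

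Let $\hat E$ be the function \eqref{eq:Ecoord} with $\beta=0$, and let $\hat P=P/\delta^3$. For a small constant $c_4>0$, set
\[
V=\hat E+\delta\Big[\hat P-\gamma\sum_{n\ge1}B_n+c_4\sum_{n\ge0}B_n(p_n-p_n^*)\Big].
\]
By \eqref{eq:drift} and \eqref{eq:B},
\begin{equation}\label{eq:local}
V\circ\mathcal T_\delta-V=-\delta^2\mathcal W+O(\delta^3),\qquad
\mathcal W=\gamma\|b\|^2+c_4\|p-p^*\|^2-2c_4\sum_{n\ge0}B_np_n(b_{n+1}-b_n).
\end{equation}
The left side is smooth in $(\zeta,\delta)$, so the remainder is $O(\delta^3)$ in $C^2$ near $\zeta_*$. For $c_4$ small, $\mathcal W$ has a nondegenerate minimum at $\zeta_*$.

Differentiating \eqref{eq:local} at $\zeta_\delta$ gives $(\mathcal T_\delta'(\zeta_\delta)-I)^\top\nabla V(\zeta_\delta)=O(\delta^3)$. Hence $\nabla V(\zeta_\delta)=O(\delta^2)$. Let $\tilde V$ be $V$ minus its first-order Taylor polynomial at $\zeta_\delta$. It still satisfies \eqref{eq:local}, and it is comparable to $\|\zeta-\zeta_\delta\|^2$ on a ball independent of $\delta$.

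The function $\tilde V\circ\mathcal T_\delta-\tilde V$ vanishes at $\zeta_\delta$ together with its gradient. On a smaller fixed ball, its Hessian is at most $-c\delta^2I$. Therefore $\tilde V\circ\mathcal T_\delta\le(1-c\delta^2)\tilde V$ on this ball. It follows that a neighborhood of $\zeta_*$, independent of $\delta$, is attracted to $\zeta_\delta$ with ratio $1-c\varepsilon$. We take it as $\mathcal N$ in the global step.

\paragraph{Conclusion.} The loss, $\|x\|$ and the Hessian eigenvalues are invariant under the orthogonal action. They are thus locally Lipschitz functions of $\zeta$, and they converge. At $\zeta_\delta$, we have $\|a\|^2=m\sigma+O(\delta^3)$, which gives (ii), and $U$ has eigenvalues $\delta\xi_j+O(\delta^2)$. The blocks of the Hessian are
\[
\nabla^2_xf=\eta^{-1}(2I+U)+O(\varepsilon),\qquad\nabla_x\nabla_yf=O(\varepsilon^{1/2}),\qquad\nabla_y^2f=O(\varepsilon).
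\]
The spectra of the diagonal blocks are at distance of order one, so the off-diagonal block moves the eigenvalues by $O(\varepsilon)$. This gives (i).

By equivariance, $O_{k+1}=O_k\mathcal Q(\zeta_k)$, where $\mathcal Q=I+\delta\Omega+O(\delta^2)$ is smooth and orthogonal. The increments of $O_k\mathcal Q(\zeta_\delta)^{-k}$ are bounded by $\|\mathcal Q(\zeta_k)-\mathcal Q(\zeta_\delta)\|$. So this sequence converges geometrically to some $O_\infty$. Item (iii) follows from Proposition~\ref{prop:toda}(iii), with $Q=-O_\infty\mathcal Q(\zeta_\delta)O_\infty^\top$. \qed

\section{Proof of Theorem~\ref{thm:semicircle}}\label{app:semicircle}

Set $r=\eta\omega$ and $s=r^2/2$. Then $r$ is of order $\varepsilon^{1/2}$, and $K$ is of order $r^{-2}$.

\paragraph{The limit $m\to\infty$.} Let $U(k)=\eta S(y(k))-2I$ and $a(k)=(-1)^k\eta\sqrt{\kappa/2}\,x(k)$. By (A1),
\begin{align*}
a(k+1)&=(I+U(k))a(k),\\
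U(k+1)&=U(k)-a(k)a(k)^\top+\beta(s-\|a(k)\|^2)I+o(1)(1+\|a(k)\|^2),
\end{align*}
in operator norm. For fixed $\varepsilon$, an induction on $k\le K$ shows that dropping the error changes $(a(k),U(k))$ by $o(1)$. Writing $U=R-\Theta$ with $R$ scalar, the recursion without error is
\begin{equation}\label{eq:rec}
a_{k+1}=(1+R_k-\Theta_k)a_k,\qquad\Theta_{k+1}=\Theta_k+a_ka_k^\top,\qquad R_{k+1}=R_k+\beta(s-\mu_k),
\end{equation}
where $\mu_k=\|a_k\|^2$, $R_0=0$ and $\Theta_0=2I-\eta S(0)\succeq0$.

By (A2), the number of eigenvalues of $\Theta_0$ in any neighborhood of $0$ tends to infinity. The matrix $\Theta_k-\Theta_0$ is positive semidefinite of rank at most $k$, so interlacing gives $\lambda_{\min}(\Theta_k)\to0$. Thus
\[
\eta\lmax(S(y(k)))-2=R_k+o(1).
\]
The quantities $R_k$, $\langle a_k,a_l\rangle$ and $\langle a_k,\Theta_k^ja_k\rangle$ are polynomials in the moments of the spectral measure of $(a_0,\Theta_0)$. This measure converges to a limit $\nu_0$. Hence these quantities converge to their values for \eqref{eq:rec} run in $L^2(\nu_0)$, with $a_0=1$ and $\Theta_0$ the multiplication by $\theta$. The spectral measures of $(a_k,\Theta_k)$ then converge weakly as well.

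From now on, we work in $L^2(\nu_0)$. The measure $\nu_0$ is supported in $[0,L]$, where $L=2-\eta\lambda_-<2$. Its mass is of order $r^2$, and its density is of order $r^2\theta^p$ near $0$.

\paragraph{Exact identities.} Let $\nu_k$ be the spectral measure of $(a_k,\Theta_k)$, and $\tilde\nu_k$ that of $(a_k,\Theta_{k+1})$. Set
\[
F_k(z)=\int\frac{\diff\nu_k(\theta)}{\theta-z},\qquad P_k=\int\theta\,\diff\tilde\nu_k(\theta),\qquad c_k=1+R_k+\mu_k .
\]
By the Sherman--Morrison formula, the Stieltjes transform of $\tilde\nu_k$ is $F_k/(1+F_k)$. Since $a_{k+1}=(c_k-\Theta_{k+1})a_k$, we have $\nu_{k+1}=(c_k-\theta)^2\tilde\nu_k$. Therefore
\begin{align}
F_{k+1}(z)&=(c_k-z)^2\frac{F_k(z)}{1+F_k(z)}-(2c_k-z)\mu_k+P_k,\label{eq:F}\\
\mu_{k+1}&\le c_k^2\mu_k-(2c_k-\|\Theta_{k+1}\|)P_k,\label{eq:mu}\\
\nu_{k+1}'(\theta)&=\frac{(c_k-\theta)^2\,\nu_k'(\theta)}{|1+F_k(\theta+i0)|^2}\quad\text{for almost every }\theta.\label{eq:density}
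\end{align}
Here $\nu_k'=\frac1\pi\operatorname{Im}F_k(\cdot+i0)$ is the density of the absolutely continuous part. As $p>0$, we have $F_0(0)\le Cr^2$. Letting $z\uparrow0$ shows that \eqref{eq:F} holds at $z=0$, with finite values. The Cauchy--Schwarz inequality for $\tilde\nu_k$ gives
\begin{equation}\label{eq:CS}
\mu_k^2\le F_k(0)P_k .
\end{equation}

\paragraph{Riccati inequality.} Let $L'=1+L/2<2$, $c_*=1-L'/2$ and $A=2/c_*$. Define
\[
G_k=F_k(0)+A\mu_k,\qquad M_k=\sum_{j<k}a_ja_j^\top .
\]
We call $k\le K$ \emph{admissible} if $|R_j|+G_j\le r^{3/4}$ for all $j\le k$. For such $k$, we have $\sum_{j<k}\mu_j=ks-R_k/\beta\le C$.

We first show by induction that $\|\Theta_{k+1}\|\le L'$ for admissible $k$. If this holds for all $j<k$, then \eqref{eq:mu} gives $\mu_{j+1}\le c_j^2\mu_j-c_*P_j$. Moreover $\Delta\|M_j\|_F^2\le2\langle a_j,M_{j+1}a_j\rangle\le2P_j$. Hence
\begin{equation}\label{eq:M}
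\|M_k\|_F^2\le2\sum_{j<k}P_j\le A\Big(\mu_0+\sum_{j<k}(c_j^2-1)\mu_j\Big)\le Cr^{3/4}.
\end{equation}
So $\|\Theta_{k+1}\|\le L+\|M_k\|_F+\mu_k\le L'$, which completes the induction.

We now omit the index $k$, assumed admissible. By \eqref{eq:F} at $z=0$ and \eqref{eq:mu},
\[
G_{k+1}\le c_k^2\Big(\frac{F(0)}{1+F(0)}+A\mu\Big)-2c_k\mu-P .
\]
The bracket is at most $G-G^2+G^3+2AG\mu$. Thus
\[
\Delta G\le2RG-G^2-2\mu+C(R^2+G^2)G+C(|R|+G)\mu-P .
\]
By \eqref{eq:CS}, $\mu\le\sqrt{GP}$, so the last two terms sum to at most $C(R^2+G^2)G$. We eliminate $\mu$ by setting $N=R-\frac\beta2G$. Since $\frac2\beta\Delta R=r^2-2\mu$, we obtain
\begin{equation}\label{eq:N}
\Delta N\ge Z:=\frac\beta2\Big[r^2-2NG+(1-\beta)G^2-C(N^2+G^2)G\Big].
\end{equation}

\paragraph{Entropy inequality.} Let $w(\theta)=\frac1\pi\sqrt{(2r-\theta)/\theta}$ on $(0,2r)$, and $w=0$ elsewhere. Then
\[
\int w=r,\qquad\int\theta w=\frac{r^2}2,\qquad\int\frac{w(\theta)}{z-\theta}\,\diff\theta=1-\sqrt{1-2r/z}\,.
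\]
Define
\[
\mathcal H_k=\int_0^{2r}w(\theta)\log\frac{\nu_k'(\theta)}{\theta w(\theta)}\,\diff\theta .
\]
The inequality $\log u\le u/2$ gives $\mathcal H_k\le G_k/2$. The lower bound on $\nu_0'$ gives $\mathcal H_0\ge-Cr\log(1/r)$.

\begin{lemma}\label{lem:shift}
For every $k$, $\int w(\theta)\log|1+F_k(\theta+i0)|\,\diff\theta\le\mu_k$.
\end{lemma}

\begin{proof}
The function $1+F_k$ maps the upper half-plane to itself. It is positive on $(-\infty,0)$ and on a neighborhood of $+\infty$, and it equals $1-\mu_k/z+O(z^{-2})$ at infinity. Its exponential representation by the spectral shift function \cite{simon} is therefore
\[
\log(1+F_k(z))=\int\frac{\psi(t)}{t-z}\,\diff t,
\]
where $0\le\psi\le1$ has compact support in $[0,\infty)$ and $\int\psi=\mu_k$. For almost every $\theta$, the real part of the boundary value is the principal value of this integral.

The Hilbert transform is antisymmetric for the pairing between $L^{3/2}$ and $L^3$ \cite[Ch.~V]{titchmarsh}. As $w\in L^{3/2}$ and $\psi\in L^3$, the integral in the statement equals
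\[
\int\psi(t)\Big(\mathrm{p.v.}\!\int\frac{w(\theta)}{t-\theta}\,\diff\theta\Big)\diff t .
\]
The inner integral equals $1$ for $0<t<2r$, and is less than $1$ for $t>2r$.
\end{proof}

For admissible $k$, equation \eqref{eq:density} and Lemma~\ref{lem:shift} give
\[
\Delta\mathcal H\ge2\int w(\theta)\log(1+R-\theta)\,\diff\theta-2\mu\ge2rR-r^2-2\mu-Cr(R^2+r^2).
\]
Eliminating $\mu$ once more,
\begin{equation}\label{eq:H}
\Delta\Big(\frac2\beta R-\mathcal H\Big)\le2r(r-R)+Cr(R^2+r^2).
\end{equation}

\paragraph{Initial layer.} For admissible $k$, the error term in \eqref{eq:N} is at most $|N|G+\frac{1-\beta}2G^2$. Hence
\[
Z\ge\frac\beta2\Big[r^2-3|N|G+\frac{1-\beta}2G^2\Big]\ge\frac\beta2\Big[r^2-\frac{9N^2}{2(1-\beta)}\Big].
\]
Let $c'=\sqrt{1-\beta}/6$. Then $\Delta N\ge\beta r^2/4$ when $|N|\le2c'r$, and $\Delta N\ge-N/2$ when $N\ge2c'r$.

We have $|N_0|\le Cr^2$ and, at all times, $R_k\le\beta sk$. By induction, $N$ increases until a first time $k_0\le C/r$ at which $N\ge c'r$. Up to that time, $R\ge N\ge N_0$ and $G=\frac2\beta(R-N)$, so $|R|+G\le Cr$ and these times are admissible. Afterwards, every step made from an admissible time preserves $N\ge c'r$.

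\paragraph{Lyapunov function.} For $k\ge k_0$, let $N_*=(1-\beta/2)r$ and $n=N/N_*$, and set
\[
\mathcal L=\frac2\beta\big(R-N_*\log n\big)-\mathcal H .
\]
Since $\log n\le n/2$ and $\mathcal H\le G/2$, we have $\mathcal L\ge N/\beta+G/2=R/\beta$. Summing \eqref{eq:H} over the initial layer gives $\mathcal L_{k_0}\le Cr\log(1/r)$.

The main terms of \eqref{eq:N} and \eqref{eq:H} combine into a sum of squares:
\begin{equation}\label{eq:squares}
2r(R-r)+\frac{r^2-2NG+(1-\beta)G^2}n=\frac{r^2(n-1)^2+(1-\beta)(G-rn)^2}n=:\mathcal D .
\end{equation}
To bound the errors, let $k\ge k_0$ be admissible and set $B=N+G^2/N$. Each of $r$, $R$, $G$ and $|Z|/N$ is at most $CB$, and $B\le Cr^{1/2}$. Hence $\Delta\log n\ge\log(1+Z/N)\ge Z/N-CB^2$. By \eqref{eq:N}, \eqref{eq:H} and \eqref{eq:squares},
\[
\Delta\mathcal L\le-\mathcal D+CrB^2 .
\]
The definition of $\mathcal D$ gives $n\le C(1+\mathcal D/r^2)$ and $B\le C(r+\mathcal D/r)$. Admissibility gives $\mathcal D\le Cr^{3/2}$. Thus $CrB^2\le Cr^3+C\mathcal D^2/r\le Cr^3+\mathcal D/2$, and
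\[
\Delta\mathcal L\le-\tfrac12\mathcal D+Cr^3 .
\]
If $k<K$ is admissible, it follows that $\mathcal L_{k+1}\le Cr\log(1/r)$. Since $0<R\le\beta\mathcal L$ and $G\le2R/\beta$, the time $k+1$ is admissible too. So all $k\le K$ are admissible, and
\begin{equation}\label{eq:main}
\max_{k\le K}\,(|R_k|+G_k)\le\rho:=Cr\log(1/r),\qquad\sum_{k_0\le k<K}\mathcal D_k\le Cr\log(1/r).
\end{equation}

\paragraph{The sharpness.} For $k\ge k_0$, we have $R-r=r(n-1)+\frac\beta2(G-rn)$. Therefore
\[
|R-r|+|G-r|\le C\sqrt{n\mathcal D}\le C\big(\sqrt{\mathcal D}+\mathcal D/r\big).
\]
In particular, $|R_k-r|>\delta r/2$ implies $\mathcal D_k\ge c\delta^2r^2$. By \eqref{eq:main} and $k_0\le C/r$, there are at most $C\delta^{-2}r^{-1}\log(1/r)$ such times. This proves (i).

Let $\mathbb E$ denote the average over a uniform index $k<K$. The same bounds give
\begin{equation}\label{eq:avg}
\mathbb E\big(|R-r|+|G-r|\big)\le Cr^{3/2}\log^{1/2}(1/r),\qquad\mathbb E\mu=s-\frac{R_K}{\beta K}=s(1+o(1)).
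\end{equation}

\paragraph{The semicircle law.} Fix $u>0$ and let $e_k=F_k(0)-F_k(-ur)\in[0,\rho]$. We subtract the identities \eqref{eq:F} at $z=0$ and $z=-ur$. The terms $P$ and $2c_k\mu$ cancel, and
\begin{align*}
\Delta e&=e^2+2ure+2(R-F(0))e-2urF(0)+O(\rho^3+\rho\mu)\\
&=(e-e_*)(e+e_*+2ur)+\mathrm{err},\qquad e_*=r\big(\sqrt{u^2+2u}-u\big).
\end{align*}
Here $|\mathrm{err}|\le C\rho\,(|R-r|+|G-r|+\mu+\rho^2)$, so $\mathbb E|\mathrm{err}|=o(r^2)$ by \eqref{eq:avg}. Since $e\ge0$,
\[
|e_{k+1}-e_*|\ge(1+2ur)|e_k-e_*|-|\mathrm{err}_k| .
\]
Summing over $k<K$ gives $2ur\,\mathbb E|e-e_*|\le C\rho/K+o(r^2)$, that is, $\mathbb E|e-e_*|=o(r)$.

Let $\hat\nu_k$ be the image of $\nu_k/s$ under $\theta\mapsto\theta/r$. We have shown that, in $L^1$ with respect to the index $k$,
\[
\int\frac{\diff\hat\nu_k(t)}{t+u}=\frac2rF_k(-ur)\longrightarrow2\big(1+u-\sqrt{u^2+2u}\big).
\]
The limit is the Stieltjes transform of the semicircle probability law on $[0,2]$. The functions $t\mapsto1/(t+u)$, $u>0$, span a dense subspace of $C_0([0,\infty))$, and the mean mass of $\hat\nu_k$ tends to $1$ by \eqref{eq:avg}. Hence the convergence in $L^1$ holds for all test functions in $C_0$. As the limit has mass $1$, no mass escapes to infinity, and it holds for all bounded continuous functions. Finally, $U/r=R/r-\Theta/r$ and $R/r\to1$ in probability. This proves (ii). \qed

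\section{Proof of Corollary~\ref{cor:distance}}\label{app:distance}

\paragraph{The central flow.} In this paragraph, $m\to\infty$ with $\varepsilon$ fixed. By (A2), we can choose $j_m\to\infty$ such that the $j_m$-th largest eigenvalue of $S(0)$ tends to $2/\eta$. Let $\Pi$ be the projector on the top $j_m$ eigenvectors, divided by $j_m$. By (A1), $\Psi\Psi^*[\Pi]=\kappa\beta I+o(1)$ in operator norm. In particular, $\|\Psi^*[\Pi]\|$ is bounded. Set
\[
v=-\eta\Big(\nabla h+\frac\alpha{\kappa\beta}\Psi^*[\Pi]\Big),\qquad\text{so that }\|\Psi[v]\|\to0 .
\]
For a suitable sequence $\delta_m\to0$, the path $\bar y(t)=tv-\delta_m\Psi^*[\Pi]$, $t\le T$, stays in the convex set $\{\eta S\preceq2I\}$. The vector $-\dot y_0-\eta\nabla h$ belongs to the normal cone of this set at $y_0$. Hence
\[
\frac12\frac{\diff}{\diff t}\|y_0-\bar y\|^2\le\langle y_0-\bar y,-\eta\nabla h-v\rangle=\frac{\eta\alpha}{\kappa\beta}\langle\Pi,S(y_0)-S(\bar y)\rangle\le\frac{\eta\alpha}{\kappa\beta}\Big(\frac2\eta-\langle\Pi,S(\bar y)\rangle\Big)=o(1).
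\]
So $y_0(t)=tv+o(1)$ uniformly on $[0,T]$. On the other hand, summing the updates of $y$ gives
\[
y(k)-\varepsilon kv=-\frac1{\eta\kappa}\Psi^*\Big[\sum_{j<k}a(j)a(j)^\top-ks\Pi\Big].
\]
For symmetric $M$ of bounded trace norm, (A1) gives $\|\Psi^*[M]\|^2=\kappa(\|M\|_F^2+\beta(\Tr M)^2)+o(1)$. Since $\|\Pi\|_F\to0$, we obtain, in the notation of Appendix~\ref{app:semicircle},
\[
\lim_{m\to\infty}\|y(k)-y_0(\varepsilon k)\|^2=\frac1{\eta^2\kappa}\Big(\|M_k\|_F^2+\frac{R_k^2}\beta\Big).
\]
By \eqref{eq:main}, $R_k^2=o(r)$. As $\|M_k\|_F$ is nondecreasing, it remains to show that $\|M_K\|_F^2$ is of order $r$.

\paragraph{Upper bound.} All sums are over $k<K$. Summing $\Delta R^2=2\beta R(s-\mu)+\beta^2(s-\mu)^2$ and using \eqref{eq:avg} gives $\sum R\mu\le Cr+C\sum\mu^2$. Since $c_k^2-1=2R+O(R^2+\mu)$, the middle inequality of \eqref{eq:M} gives $\sum P\le Cr+C\sum\mu^2$. By \eqref{eq:CS}, $\sum\mu^2\le\rho\sum P$. Thus $\|M_K\|_F^2\le2\sum P\le Cr$.

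\paragraph{Lower bound.} By Appendix~\ref{app:semicircle}, a fraction $1-o(1)$ of the times $k<K$ satisfy
\[
0\le R_k\le2r,\qquad\mu_k\le2s,\qquad\nu_k([0,3r])\ge s/2 .
\]
Fix such a time $k\le K/2$ and a small constant $\delta_0$, and write $U_k=R_k-\Theta_k$. For $j\le\delta_0/r$, we have $R_{k+j}\le3r$ and $\|1+U_{k+j}\|\le1+3r$. It follows that $\mu_{k+j}\le Cs$ and $\|U_{k+j}-U_k\|\le Cjs$. Therefore
\[
\|a_{k+j}-(1+U_k)^ja_k\|\le Cj^2s^{3/2}\le C\delta_0^2\sqrt s .
\]
For even $j$, we also have $\langle a_k,(1+U_k)^ja_k\rangle\ge(1-3r)^js/2$. If $\delta_0$ is small, this gives $\langle a_k,a_{k+j}\rangle\ge s/4$. We conclude that
\[
\|M_K\|_F^2=\sum_{k,l<K}\langle a_k,a_l\rangle^2\ge cKs^2/r\ge cr . \qquad\qed
\]

\section{Random valleys satisfy (A1)}\label{app:random}

We use the standard net argument for restricted isometries \cite{candes}. Let $\mathcal A(u_1,u_2,u_3,u_4)$ be the four-linear form $\frac1d\sum_i\langle u_1,A_iu_2\rangle\langle u_3,A_iu_4\rangle$ minus its expectation. Since $\langle A_i,M\rangle A_i$ has expectation $M$, the supremum in (A1) is at most $\kappa$ times the supremum of $|\mathcal A|$ over unit vectors.

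The latter is at most twice the maximum of $|\mathcal A|$ over a product of four $\frac18$-nets of the sphere, which has at most $17^{4m}$ points. For fixed unit vectors and $t\le1$, Bernstein's inequality bounds the probability of $|\mathcal A|>t$ by $2e^{-cdt^2}$. As $d/m\to\infty$, the union bound is summable in $m$, and the supremum tends to $0$ almost surely.

Finally, $\Psi[\nabla h]+\alpha I$ has the law of a bounded multiple of $A_1/\sqrt d$, and $\|A_1\|\le C\sqrt m$ with probability at least $1-2e^{-m}$. So its norm also tends to $0$ almost surely. \qed

\end{document}
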